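# Existence and Impossibility of Closed-Form Universal Formulas for Safe Stabilization under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under model uncertainty, control Lyapunov and barrier conditions become second-order cone constraints (SOCCs) on the input. We determine exactly when a closed-form function of the coefficients returns a feasible input for every strictly compatible system of $p$ SOCCs in $m$ inputs. For one stability and one safety constraint, real radicals suffice if and only if $m\le4$. Elementary functions, with trigonometric arguments in bounded intervals, suffice if and only if $m\le8$. The elementary threshold is $m\le3$ for three constraints and $m\le2$ for four or more. Within these ranges the formula can be chosen real analytic, although we do not bound its length. Outside them, even discontinuous formulas with finitely many cases are impossible.

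## 1 Introduction

Controllers built from learned models must keep a system safe and stable for every model consistent with the data. They usually do so by solving a conic program at each state. When the model is known, a universal formula can often replace the solver. This is a fixed expression in the coefficients of the constraints that works for all systems and yields a smooth feedback. It is natural to look for such formulas under uncertainty too. Here we ask a prior question: for how many constraints and inputs does one exist at all?

*Literature Review:* The formula of Sontag (1989) makes the theorem of Artstein (1983) explicit for a control Lyapunov function (CLF). Adding a control barrier function (CBF) (Ames et al., 2019) gives a second affine constraint. Recent formulas for affine constraints include those of Wang and Krstic (2026) for one input and the weighted centroids of Ong et al. (2026). Mestres et al. (2025) handle any number of affine constraints through the minimizer of a convex function. Li and Sun (2023) treat additive uncertainty, for which the constraints remain affine.

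Uncertainty in the input directions leads to SOCCs, both for Gaussian process (GP) models (Castañeda et al., 2021) and for worst-case error bounds (Long et al., 2022). The closest work to ours is Mestres and Cortés (2023). They show that strictly compatible SOCCs admit a smooth controller, propose a formula for one SOCC under rank and range assumptions, and leave formulas for several SOCCs to future work. Oh et al. (2026) enforce one SOCC, or several that decouple, through scalar equations of degree at most four. They leave coupled SOCCs open.

Galois theory has long been used to show that an optimizer has no closed form (Bajaj, 1988). This does not settle our question, because a universal formula may return any point of a set with nonempty interior.

*Statement of Contributions:* We classify the pairs $(p,m)$ for which strictly compatible SOCCs admit a universal formula. Table 1 gives the answer for the classes of expressions defined in Section 2.3.

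| Operations besides arithmetic | $p=1$ | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|---|
| $\mathcal R$: real radicals | all $m$ | $m\le4$ | $m=1$ | $m=1$ |
| $\mathcal T$: real radicals and angle trisection | all $m$ | $m\le8$ | $m\le3$ | $m\le2$ |
| $\mathcal E$: elementary functions | all $m$ | $m\le8$ | $m\le3$ | $m\le2$ |

*Table 1. Input dimensions for which a universal formula exists.*

First, in the listed cases, we find feasible inputs over every ordered field closed under the operations of $\mathcal R$, respectively $\mathcal T$. Second, we deduce that a single real-analytic formula exists, also in the presence of affine constraints. For SOCCs of worst-case type, this holds for all $p$ and $m$. These are existence results and do not provide short expressions. Third, we rule out every remaining case, even for discontinuous formulas. We illustrate the obstruction with an explicit pair of constraints in nine inputs.

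## 2 Preliminaries

This section introduces the constraints and the meaning of closed form.

### 2.1 Notation

For a symmetric matrix $A$, let $A[z]=z^TAz$. We call $A$ *Lorentzian* if it is nonsingular and has exactly one negative eigenvalue. The set $\{A[z]<0\}$ then consists of two opposite open convex cones, its *nappes*. The reversed Cauchy–Schwarz inequality gives the following.

- **(L1)** If $A[z]<0$ and $A[z']<0$, then $z^TAz'$ is negative when $z,z'$ lie in the same nappe, and positive otherwise.
- **(L2)** If $z^*\ne0$ lies on the boundary of a nappe and $z$ lies in its closure, then $z^TAz^*\le0$. Equality holds only on the ray through $z^*$.

We use standard facts on real closed fields and semialgebraic sets (Bochnak et al., 1998), including the Tarski transfer principle. Over such fields, connected means semialgebraically connected. A *$K$-point* is a vector with entries in the field $K$.

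### 2.2 Safe Stabilization under Uncertainty

Consider $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A CLF $V$ and a CBF $h$ impose
$$L_fV+L_gV\,u\le-W,\qquad L_fh+L_gh\,u+\alpha(h)\ge0,\tag{1}$$
where $W$ is positive definite and $\alpha$ is of class $\mathcal K_\infty$. When only estimates are available, each such inequality is replaced by an SOCC with state-dependent coefficients,
$$\|Q_iu+r_i\|\le b_iu+c_i,\qquad i=1,\dots,p,\tag{2}$$
where $Q_i\in\mathbb R^{(m+1)\times m}$. One CLF and one CBF give $p=2$, and each further CBF adds a constraint.

For GP estimates, $[r_i\ Q_i]$ is a scaled square root of the posterior covariance, and (2) implies (1) with a prescribed probability. For worst-case error bounds, the constraints have the special form
$$\|a_iu\|\le b_iu+c_i,\qquad a_i\in\mathbb R,\tag{3}$$
and imply (1) deterministically. See Mestres and Cortés (2023, Section 2.3) for both models. The constraints are *strictly compatible* if some $u$ satisfies all of them strictly.

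### 2.3 Closed-Form Expressions

An *expression* is built from variables and real constants by finitely many arithmetic operations and the following functions.

- Class $\mathcal R$ uses the radicals $y^{1/j}$, for $y>0$.
- Class $\mathcal T$ also uses the trisection $\tau(y)=\tan(\tfrac13\arctan y)$.
- Class $\mathcal E$ uses $\exp$, $\log$, $\arctan$, and $\tan$ restricted to $(-\pi/2,\pi/2)$.

Each class contains the previous one. An expression is *defined* at a point if no denominator vanishes there and each function is applied within its domain. Such points form an open set, on which the expression is real analytic. The function $\tau$ is semialgebraic, being the unique solution of
$$3\tau-\tau^3=y(1-3\tau^2),\qquad 3\tau^2<1.\tag{4}$$

## 3 Problem Statement

Collect the coefficients of (2) in a vector $\xi$. Let $\Omega$ be the open semialgebraic set of those $\xi$ for which the constraints are strictly compatible.

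**Definition 3.1** *(Universal formulas):* A *universal formula* is a vector of $m$ expressions in $\xi$ that is defined and satisfies the constraints strictly at every $\xi\in\Omega$. A *formula by cases* is a finite list of vectors of expressions such that, at every $\xi\in\Omega$, at least one is defined and satisfies the constraints, possibly with equality.

The second notion is deliberately weak. It allows any rule for choosing from the list, so it covers absolute values, minima, maxima, and discontinuous switching. Both notions apply also to (3), and to systems with additional affine constraints, whose coefficients are then included in $\xi$.

Our goals are to (i) obtain a universal formula in each case of Table 1, and (ii) exclude formulas by cases in all others.

## 4 Feasible Inputs over Ordered Fields

The values of all expressions of a class at a given $\xi$ form a field, so we first ask whether such a field contains a feasible input. For subfields of $\mathbb R$ this follows from density. A formula, however, must work as the feasibility margin tends to zero. This leads to fields with infinitesimals, which need not be dense in their real closure.

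Throughout this section, $K$ is an ordered field with real closure $R$. We assume that $K$ is *$d$-closed* for some $d\ge2$. This means that its positive elements have roots of all orders in $K$, and that polynomials over $K$ of degree at most $d$ split over $K(\mathrm i)$.

The first result uses the minimal-degree argument behind the key polynomials of MacLane (1936).

**Lemma 4.1** *(Density near a pair of roots):* Let $a,\rho\in R$, with $\rho>0$.

(i) There are $s\in K$ and an integer $N\ge1$ with $\rho/N\le s\le N\rho$. In particular, $K$ has arbitrarily small positive elements.

(ii) Suppose a nonzero $P\in K[\lambda]$ of degree at most $2d+1$ has at least two roots in $R(\mathrm i)$, counted with multiplicity, within distance $\rho$ of $a$. Then, for every integer $N\ge1$, each open subinterval of $[a-\rho,a+\rho]$ of length $\rho/N$ meets $K$. In particular, $K$ has a point strictly between any two distinct roots of $P$ in $R$.

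**Proof.** (i) Take a nontrivial relation $\sum_je_j\rho^j=0$ over $K$. Its two terms of largest modulus, with indices $j$ and $l$, are within an integer factor of each other. Take $s=|e_j/e_l|^{1/(l-j)}$.

(ii) Let $\mathcal O$ consist of the elements of $R(\mathrm i)$ whose modulus is bounded by an integer. It is a valuation ring with residue field of characteristic zero. For nonzero $F\in K[\lambda]$, let $\nu(F)$ count its roots in $a+\rho\mathcal O$. Divide $F(a+\rho X)$ by a coefficient of largest modulus and reduce modulo the maximal ideal of $\mathcal O$. Factoring into linear terms shows that this reduction has degree $\nu(F)$.

Choose $F$ of least degree $e$ with $\nu(F)\ge1$. If $\nu(F)\ge2$, differentiating the reduction gives $\nu(F')\ge1$, against minimality. Hence $\nu(F)=1$.

Suppose $\deg P<2e$, and write $P=P_1F+P_0$ with $\deg P_0,\deg P_1<e$. The reduction of $P_1F$ has degree one, and that of $P_0$, if $P_0\ne0$, is a nonzero constant. These cannot cancel, so $\nu(P)\le1$, a contradiction.

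Thus $e\le d$, and $F$ splits over $K(\mathrm i)$. The real part $\kappa$ of its root in $a+\rho\mathcal O$ lies in $K\cap(a+\rho\mathcal O)$. Take $s$ from (i). In the coordinate $(\lambda-\kappa)/s$, the given interval is bounded by an integer and its length exceeds a positive rational number. It therefore contains a rational point. ∎

A *$K$-cone* is a set $\{z\in R^{m+1}:\|Gz\|<\ell z\}$, where the matrix $G$ and the row vector $\ell$ have entries in $K$. Its restriction to a subspace defined over $K$ is again a $K$-cone.

**Remark 4.2** *(Reduction to generic cones):* Suppose the $K$-cones $C_i=\{\|G_iz\|<\ell_iz\}$ have a common point. Put
$$A_i=G_i^TG_i+E_i-\ell_i^T\ell_i,$$
where $E_i$ is positive definite over $K$ and so small that $A_i$ is negative at that point. Since $A_i$ is positive definite on $\ker\ell_i$, it is Lorentzian. Its nappe with $\ell_iz>0$ is a $K$-cone contained in $C_i$, and these nappes still intersect.

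The admissible $E_i$ fill a Zariski-dense set. When looking for a $K$-point of $\bigcap_iC_i$, we may therefore assume that the $C_i$ are nappes of Lorentzian matrices satisfying any given nonempty Zariski-open condition. •

**Proposition 4.3** *(One cone, or few inputs):* A nonempty intersection $C$ of $p$ $K$-cones in $R^{m+1}$ contains a $K$-point in each of these cases:

(i) $p=1$; (ii) $m\le1$; (iii) $d=4$ and $m=2$; (iv) $d=4$ and $m=p=3$.

**Proof.** We use Remark 4.2. For (i), diagonalize $A_1$ by congruence over $K$. One basis vector, or its negative, lies in $C$. The case $m=0$ is trivial.

In the other cases, choose coordinates over $K$ with $z_0=\ell_1z$, and then make the $A_i$ generic. The section $C\cap\{z_0=1\}$ is bounded, and $z_1$ ranges on it over an interval $J=(t_-,t_+)$. It suffices to find $t\in J\cap K$. Indeed, restricting to the hyperplane $z_1=tz_0$ reduces (iv) to (iii), (iii) to (ii), and $m=1$ to $m=0$. By Lemma 4.1(i), we are done if $t_-\in K$.

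Let $z^-$ be a point of the closed section with $z_1=t_-$. At least one form vanishes there. If only $A_i$ does, the Lagrange condition makes $A_iz^-$ a multiple of $w(t_-)$, where $w(t)=(-t,1,0,\dots,0)^T$. Then $t_-$ is a root of the quadratic $A_i^{-1}[w(t)]$, so $t_-\in K$. This proves (ii), since generic binary forms have no common zero.

Now suppose two forms $A_i,A_j$ vanish at $z^-$. For $m=2$, two generic conics meet in four points, whose values of $z_1/z_0$ are the roots of a quartic over $K$. Hence $t_-\in K$, which proves (iii).

For (iv), genericity gives two nonzero polynomials over $K$ of degree at most eight.

- The three quadrics meet transversally in eight points over $R(\mathrm i)$. Their values of $z_1/z_0$ are distinct and are the roots of the first polynomial.
- The quadrics $A_i,A_j$ meet in a smooth irreducible nonplanar curve. If the plane $z_1=tz_0$ is tangent to this curve, the conics cut on that plane do not meet in four distinct points. The binary cubic $\det\big((\sigma A_i+\sigma'A_j)|_{z_1=tz_0}\big)$ then has zero discriminant. Its coefficients have degree at most two in $t$, so this discriminant is the second polynomial.

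Let $\Gamma$ be the component through $z^-$ of the curve's projective $R$-points. It is semialgebraically a circle. Let $\Gamma'$ be the component through $z^-$ of the part of $\Gamma$ where the third form is nonpositive. None of $\ell_1,\ell_2,\ell_3$ vanishes on $\Gamma'$, so their relative signs are constant and $\Gamma'$ lies in the closed section.

By transversality, $\Gamma'$ is either an arc with two distinct endpoints or all of $\Gamma$. In the first case, the endpoints give two distinct roots of the first polynomial. In the second, the minimum and maximum of $z_1$ on $\Gamma$ are distinct roots of the second. These roots lie in $[t_-,t_+]$, so Lemma 4.1(ii) gives $t\in J\cap K$. ∎

The next result treats two cones. Its proof uses the secular function of the trust-region problem (Moré and Sorensen, 1983).

**Proposition 4.4** *(Two cones):* If $m\le2d$, every nonempty intersection $C=C_1\cap C_2$ of two $K$-cones in $R^{m+1}$ contains a $K$-point.

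**Proof.** By Proposition 4.3(ii), it suffices to find a subspace of dimension at most two, defined over $K$, that meets $C$. By Remark 4.2, we may assume that $C_1,C_2$ are nappes of Lorentzian matrices $A,B$, and that
$$P(\lambda)=\det M_\lambda,\qquad M_\lambda=B+\lambda A,$$
has simple roots. Its degree is $\bar m=m+1\le2d+1$. Its constant and leading coefficients are negative. For $\lambda\ge0$, the form $M_\lambda$ is negative on $C$, and
$$\{M_\lambda[z]<0\}\subseteq\{A[z]<0\}\cup\{B[z]<0\}.\tag{5}$$

*Case 1: $P$ has a positive root.* Then $P$ is positive between two of its positive roots. Lemma 4.1 gives $\kappa\in K$ with $\kappa>0$ and $P(\kappa)>0$. The number of negative eigenvalues of $M_\kappa$ is even and nonzero. Diagonalization over $K$ thus gives a two-dimensional subspace $\Pi$ on which $M_\kappa$ is negative definite.

Let $U=C_1\cup(-C_2)$. By (5), the open sets $U$ and $-U$ cover the connected symmetric set $\Pi\setminus\{0\}$. Hence $\Pi$ meets $U\cap(-U)=C\cup(-C)$, and therefore meets $C$.

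*Case 2: $P<0$ on $[0,\infty)$.* Now $M_\lambda$ is Lorentzian for all $\lambda\ge0$. We first note that
$$\{A[z]<0,\ B[z]<0\}=C\cup(-C).\tag{6}$$
Otherwise, take $z\in C$ and $z'\in C_1\cap(-C_2)$. By (L1), $z^TAz'<0<z^TBz'$, so $z^TM_\lambda z'=0$ for some $\lambda>0$. This contradicts (L1) for $M_\lambda$.

Choose coordinates over $K$ in which
$$A=\begin{pmatrix}-1&0\\0&I\end{pmatrix},\qquad B=\begin{pmatrix}\beta&\gamma^T\\\gamma&H\end{pmatrix}.$$
Define $D(\lambda)=\det(H+\lambda I)$ and
$$z(\lambda)=\begin{pmatrix}1\\-(H+\lambda I)^{-1}\gamma\end{pmatrix},\qquad \varphi(\lambda)=\frac{P(\lambda)}{D(\lambda)}=\beta-\lambda-\gamma^T(H+\lambda I)^{-1}\gamma.$$
With $L=\lambda\varphi'/\varphi$, direct calculation gives
$$A[z(\lambda)]=\frac{\varphi L}{\lambda},\qquad B[z(\lambda)]=\varphi\,(1-L),\qquad M_\kappa[z(\lambda)]=\varphi+(\kappa-\lambda)\varphi'.\tag{7}$$

The roots of $D$ lie in $R$. Let $\lambda_0$ be the maximum of these roots and $0$, and let $\mathcal I=(\lambda_0,\infty)$. On $\mathcal I$ we have $\varphi<0$ and
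$$\frac{\varphi'(\lambda)}{\varphi(\lambda)}=\sum_{P(\zeta)=0}\frac1{\lambda-\zeta}-\sum_{D(\mu)=0}\frac1{\lambda-\mu}.\tag{8}$$
Thus $L\to1$ as $\lambda\to\infty$. Since $P(\lambda_0)\neq0$, the limit of $L$ at $\lambda_0$ is $-\infty$ if $\lambda_0>0$, and is nonpositive if $\lambda_0=0$. Hence $L=1/2$ has a finite nonempty set of solutions in $\mathcal I$.

For each solution $a$, let $\rho$ be the smaller of $a$ and the distance from $a$ to the roots of $P$. By (8),
$$\sum_\mu\frac1{a-\mu}\le\frac{\bar m}{\rho}.$$
All terms are positive, so $a-\mu\ge\rho/\bar m$ for every $\mu$. Consider the interval $\mathcal I_a=\{|\lambda-a|\le\rho/(10\bar m)\}$. It lies in $\mathcal I$, and on it each denominator in (8) has at least half its modulus at $a$. Therefore
$$|\varphi'/\varphi|\le4\bar m/\rho\quad\text{on }\mathcal I_a.\tag{9}$$

The interval $\mathcal I_a$ contains points of $K$ on both sides of $a$. If $\rho=a$, this follows from Lemma 4.1 applied to $\lambda^2$. If $\rho<a$, a root $\zeta$ of $P$ nearest to $a$ has positive real part, and hence is not real. Lemma 4.1 then applies to the roots $\zeta,\bar\zeta$ of $P$.

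Choose two such points for each solution $a$, and list all the chosen points in increasing order. At the first one $L<1/2$, and at the last one $L>1/2$. Some consecutive points $\lambda_1<\lambda_2$ therefore satisfy
$$L(\lambda_1)\le\tfrac12\le L(\lambda_2).$$
The interval $[\lambda_1,\lambda_2]$ contains a solution $a$. Because its endpoints are consecutive, it lies in $\mathcal I_a$. By (9), $(\lambda_2-\lambda_1)|\varphi'/\varphi|\le4/5$ on it.

By (7), the $K$-points $z'=z(\lambda_1)$ and $z''=z(\lambda_2)$ satisfy
$$B[z']<0,\qquad A[z'']<0,\qquad M_{\lambda_1}[z']<0,\qquad M_{\lambda_1}[z'']<0.$$
Change the sign of $z''$, if necessary, so that both lie in one nappe of $M_{\lambda_1}$. The segment joining them is covered by the two open sets on the right of (5) and meets each. It therefore meets their intersection. By (6), the span of $z'$ and $z''$ meets $C$. ∎

**Corollary 4.5** *(Feasible inputs with affine constraints):* Consider a strictly compatible system over $R$, with coefficients in $K$, consisting of finitely many affine constraints and either

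(i) $p$ SOCCs in $m$ inputs, with $(p,m,d)$ as in Proposition 4.3 or 4.4, or

(ii) any number of SOCCs of the form (3), in any number of inputs.

Then some $u\in K^m$ satisfies all constraints strictly.

**Proof.** (i) Both propositions remain true when open half-spaces $\{\ell z>0\}$ over $K$ are added. We use induction on their number. Let $C'$ be the intersection without the last half-space. If $C'$ misses $\ker\ell$, then by convexity that half-space is redundant. Otherwise, the induction hypothesis applied within $\ker\ell$ gives a $K$-point of $C'\cap\ker\ell$. A small displacement over $K$ makes $\ell z>0$.

Now homogenize the constraints by $u=(z_1,\dots,z_m)/z_0$ and add the half-space $z_0>0$.

(ii) Introduce a variable $t$ with $\|u\|<t$ and $|a_i|t<b_iu+c_i$ for all $i$. Apply (i) with $p=1$. ∎

## 5 Existence and Regularity of Universal Formulas

In this section we turn feasibility over ordered fields into a single formula. Logical compactness first gives finitely many cases, as in work on Hilbert's 17th problem (see Delzell, 1984). We then merge them using the square-root technique of Mostowski (1976), which we prove in the form needed.

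**Lemma 5.1** *(Choice of a smoothing parameter):* Let $\Omega$ be any open semialgebraic set, and $\mathcal W$ a semialgebraic neighborhood of $\Omega\times\{0\}$ in $\Omega\times\mathbb R$. There is an expression $\varepsilon(\xi)$ of class $\mathcal R$, defined and positive on $\Omega$, whose graph over $\Omega$ lies in $\mathcal W$.

**Proof.** A *gauge* for a closed set $Z$ is a continuous function $\omega\ge0$ with zero set $Z$ that is given off $Z$ by an expression of class $\mathcal R$.

Suppose first that the complement of $\Omega$ has a gauge $\omega$. Put
$$\delta=\frac{\omega}{2(1+\omega)(1+\|\xi\|^2)}<\frac12.$$
For $0<\eta\le1/2$, the set $\{\delta\ge\eta\}$ is a compact subset of $\Omega$. Hence
$$\varepsilon_0(\eta)=\sup\{\varepsilon\in(0,1]:\{\delta\ge\eta\}\times[0,\varepsilon]\subseteq\mathcal W\}$$
is positive, nondecreasing and semialgebraic. Such a function exceeds $\eta^N$ on $(0,1/2]$ for some integer $N$. Take $\varepsilon=\delta^N$.

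It remains to construct gauges. Every closed semialgebraic set is a finite union of sets
$$Z=\{q_0=0,\ q_1\ge0,\dots,q_s\ge0\}$$
with polynomial $q_j$ (Bochnak et al., 1998, Theorem 2.7.2). A product of gauges is a gauge for the union, so it suffices to treat $Z$. We use induction on $s$, starting from the gauge $q_0^2$ for $s=0$.

For $s\ge1$, the set $Z'=\{q_0=0,\ \min_{j\ge1}q_j=0\}$ is a union of sets with $s-1$ inequalities, so it has a gauge $\omega'$. Write $-\min_{j\ge1}q_j$ using absolute values and replace each $|y|$ by $\sqrt{y^2+\varepsilon^2}$. Call the result $F(\xi,\varepsilon)$.

Apply the first part to the complement of $Z'$. It gives $0<\varepsilon(\xi)<1$ such that $\tilde F(\xi)=F(\xi,\varepsilon(\xi))$ has the same nonzero sign as $F(\xi,0)$ on $\{q_0=0\}\setminus Z'$. Since $\tilde F$ is bounded on bounded sets, the function
$$\omega'\Big(\tilde F+\sqrt{\tilde F^2+q_0^2}\Big),$$
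extended by zero on $Z'$, is a gauge for $Z$. ∎

**Proposition 5.2** *(Existence of real-analytic universal formulas):* A universal formula exists in each case of Table 1. For constraints of the form (3), one of class $\mathcal R$ exists for all $p$ and $m$. Both statements remain true with any fixed number of additional affine constraints.

**Proof.** It suffices to treat $\mathcal R$ and $\mathcal T$. We regard affine constraints as SOCCs with $Q_i=0$ and $r_i=0$. For each vector $e$ of expressions with rational constants, let $\Omega_e$ be the set where $e$ is defined and strictly feasible. It is open and semialgebraic over $\mathbb Q$.

We claim that finitely many $\Omega_e$ cover $\Omega$. Otherwise, the compactness theorem of first-order logic gives a real closed field and a vector $\xi$ over it that satisfies the definition of $\Omega$ but of no $\Omega_e$. The values at $\xi$ of the expressions with rational constants defined there form an ordered field $K$.

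For class $\mathcal R$, this field is $2$-closed. For class $\mathcal T$, equation (4) gives
$$(1+\mathrm i\tau)^3=(1-3\tau^2)(1+\mathrm iy).$$
Thus $K(\mathrm i)$ is closed under cube roots as well as square roots, and $K$ is $4$-closed by the formulas of Cardano and Ferrari. By transfer, the constraints are strictly compatible over the real closure of $K$. Corollary 4.5 gives a strictly feasible $K$-point, contradicting the choice of $\xi$.

Let $e_1,\dots,e_N$ give a finite cover. In each of them, make the replacements
$$\frac{y}{y'}\ \to\ \frac{yy'}{y'^2+\varepsilon^2},\qquad y^{1/l}\ \to\ (y^2+\varepsilon^2)^{1/(2l)}.$$
The resulting $e_j(\xi,\varepsilon)$ is defined whenever $\varepsilon\ne0$. For $\xi\in\Omega_{e_j}$ it is also defined and continuous near $(\xi,0)$, where it equals $e_j(\xi)$. Apply Lemma 5.1 to the set where some $e_j(\xi,\varepsilon)$ is strictly feasible. We obtain expressions $u_j(\xi)$, all defined on $\Omega$, with at least one strictly feasible at each point.

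With a new parameter $\varepsilon$, set
$$s_{ij}=b_iu_j+c_i-\sqrt{\|Q_iu_j+r_i\|^2+\varepsilon^2},$$
$$w_j=\prod_i\Big(s_{ij}+\sqrt{s_{ij}^2+\varepsilon^2}\Big),\qquad U(\xi,\varepsilon)=\frac{\sum_jw_ju_j}{\sum_jw_j}.$$
For $\varepsilon\ne0$, all radicands and weights are positive. At $\varepsilon=0$, the weight $w_j$ is positive if $u_j$ is strictly feasible, and zero otherwise. Hence $U$ is continuous on $\Omega\times\mathbb R$, and $U(\xi,0)$ is strictly feasible by convexity. A second application of Lemma 5.1 gives a universal formula $U(\xi,\varepsilon(\xi))$. ∎

Composing the formula with the state-dependent coefficients gives the following.

**Corollary 5.3** *(Closed-form controllers under uncertainty):* In any case of Proposition 5.2, let $U$ be a universal formula. Suppose the constraints are strictly compatible on an open set $\mathcal G\subseteq\mathbb R^n$, with coefficients $\xi(x)$ that are locally Lipschitz, $C^l$, or real analytic. Then $k(x)=U(\xi(x))$ has the same regularity and satisfies all constraints strictly on $\mathcal G$.

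**Remark 5.4** *(Scope of the construction):* No rank, range, or linear independence assumption is needed, and polytopic input bounds are allowed. We do not bound the length of $U$. We also make no claim at states where strict compatibility fails, which typically include the equilibrium. •

## 6 Obstructions to Universal Formulas

Here we show that Table 1 cannot be enlarged. We construct constraints whose only feasible input has no closed form, and then relax them slightly. A formula for the relaxed constraints would recover that input in the limit.

In this section $(\mathcal C,d)$ is either $(\mathcal R,3)$ or $(\mathcal E,5)$. A *$\mathcal C$-field* is a subfield of $\mathbb R$ closed under the operations of $\mathcal C$. The first lemma adapts classical unsolvability results (see Khovanskii, 2014).

**Lemma 6.1** *(A root without closed form):* Fix finitely many real constants and a nonempty open set $\mathcal U$ of monic polynomials of degree $d$ with real roots $\theta_1>\dots>\theta_d$. There are $\chi\in\mathcal U$ and a $\mathcal C$-field $\Bbbk$ that contains the constants and the coefficients of $\chi$, but not $\theta_1$.

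**Proof.** Given $\chi$, take the smallest $\mathcal C$-field containing the constants and coefficients.

For $\mathcal R$, choose coefficients algebraically independent over the field generated by the constants. Then $\chi$ is irreducible over the field generated by both. By the *casus irreducibilis*, an irreducible cubic with three real roots has no root in a real radical extension (Cox, 2012, Section 8.6).

For $\mathcal E$, suppose the claim fails for every $\chi$. There are countably many expressions in the coefficients with the given and rational constants. One agrees with $\theta_1$ on a set of positive measure, and hence, by analyticity, on an open set.

Write $\tan$ and $\arctan$ through complex exponentials and logarithms. The germ of $\theta_1$ then lies in a tower of differential fields of meromorphic germs, starting from the rational functions of the coefficients over $\mathbb C$. Each step is $F\subseteq F(y)$, where either all $\partial_jy$ or all $\partial_jy/y$ belong to $F$.

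The Galois group of $\chi$ is initially $S_5$, and a transcendental step leaves it unchanged. If $y$ is algebraic of degree $s$, then $sy-\operatorname{Tr}(y)$, respectively $y^s/\operatorname{Norm}(y)$, has zero derivatives and is constant. The step is therefore a cyclic extension, and it replaces the group by a normal subgroup with cyclic quotient. The group always contains $A_5$, so $\chi$ never acquires a root. This is a contradiction. ∎

**Lemma 6.2** *(Limits of expressions):* Let $e$ be a one-variable expression of class $\mathcal C$ with constants in a $\mathcal C$-field $\Bbbk$. If $e(\varepsilon_j)\to y\in\mathbb R$ along some sequence $\varepsilon_j\downarrow0$ in its domain, then $y\in\Bbbk$.

**Proof.** For $\mathcal R$, let $\mathbb S$ be the real closed field of real Puiseux series in a positive infinitesimal $\epsilon$. The series with coefficients in $\Bbbk$ form a subfield $\mathbb S_\Bbbk$, which is closed under radicals by the binomial series.

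For $\mathcal E$, we use the following results of van den Dries, Macintyre and Marker (1994, 1997, 2001).

- The real field with exponentiation and restricted analytic functions is o-minimal.
- The field $\mathbb S$ of logarithmic-exponential series in $\epsilon$ is an elementary extension of it, in which restricted analytic functions act by Taylor expansion.
- The same series construction applies over the ordered exponential field $\Bbbk$. It gives a subfield $\mathbb S_\Bbbk$ of series with coefficients in $\Bbbk$. This subfield is closed under $\exp$, $\log$, and substitution of infinitesimals into power series over $\Bbbk$.

The addition formulas, together with $\pi=4\arctan1\in\Bbbk$, show that $\mathbb S_\Bbbk$ is also closed under $\arctan$ and the restricted $\tan$.

In both cases, o-minimality implies that $e$ is defined for all small $\varepsilon>0$ and tends to $y$. By transfer, $e(\epsilon)$ is defined in $\mathbb S$ and differs infinitesimally from $y$. Since $e(\epsilon)\in\mathbb S_\Bbbk$, its constant term $y$ lies in $\Bbbk$. ∎

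**Lemma 6.3** *(Isolating one input):* Let $\Bbbk$ be a $\mathcal C$-field, and let $z^*\in\mathbb R^{m+1}$ not be a multiple of a $\Bbbk$-point. Let $\mathcal L$ be a real space of symmetric matrices, spanned by matrices over $\Bbbk$. Suppose that

(i) $A[z^*]=0$ for all $A\in\mathcal L$;

(ii) $\dim\{Az^*:A\in\mathcal L\}\le p-1$;

(iii) $A_+z^*=-A_-z^*$ for some Lorentzian $A_+,A_-\in\mathcal L$.

Then there are $p$ SOCCs over $\Bbbk$ whose feasible set is a single point $u^*\notin\Bbbk^m$.

**Proof.** Let $s\ge1$ be the dimension in (ii). Take $A_0=A_-$. Choose Lorentzian $A_1,\dots,A_s\in\mathcal L$ near $A_+$ such that $A_1z^*,\dots,A_sz^*$ form a basis of $\mathcal Lz^*$ with average $A_+z^*$. Then $0$ is interior to the simplex in $\mathcal Lz^*$ with vertices $A_jz^*$.

This property and the signatures persist under small perturbations in $\mathcal L$. We may therefore take all $A_j$ over $\Bbbk$, with $\sum_j\mu_jA_jz^*=0$ for some $\mu_j>0$. By (L2), the closed nappes containing $z^*$ intersect exactly in its ray.

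Diagonalizing over $\Bbbk$, each closed nappe takes the form $\|(y_0,\dots,y_m)\|\le\sqrt2\,y_0$. Fix a coordinate of $z$ that is nonzero at $z^*$ to the value $\pm1$ of the same sign. This gives $s+1$ constraints of the form (2) with the required feasible set. Repeat one of them if $s+1<p$. ∎

**Proposition 6.4** *(Five impossible cases):* There is no formula by cases of class $\mathcal R$ for $(p,m)=(2,5)$ or $(3,2)$. There is none of class $\mathcal E$ for $(p,m)=(2,9)$, $(3,4)$ or $(4,3)$.

**Proof.** Suppose such a formula exists. Apply Lemma 6.1 to its constants, choosing $\mathcal U$ so that $\theta_1>0>\theta_2$. We verify the hypotheses of Lemma 6.3 in each case.

*Cases $(2,5)$ and $(2,9)$.* Here $m+1=2d$. Let $z$ collect the coefficients of two polynomials $X,Y$ of degree less than $d$. In the real coordinates $x_i=X(\theta_i)$ and $y_i=Y(\theta_i)$, define
$$A[z]=\sum_{i=1}^d(\theta_i^2x_i^2-\theta_iy_i^2),\qquad B[z]=\sum_{i=1}^d(y_i^2-\theta_ix_i^2).$$
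Both forms are Lorentzian. As forms in $z$ they are symmetric in the roots, so they are defined over $\Bbbk$. Let $\mathcal L$ be their span.

Let $z^*$ have $x_1=1$, $y_1=\sqrt{\theta_1}$, and all other $x_i,y_i$ zero. Then $A[z^*]=B[z^*]=0$ and $Az^*=-\theta_1Bz^*$, so we take $A_+=A$ and $A_-=\theta_1B$. At $z^*$ we have $Y=\sqrt{\theta_1}X$, so $z^*$ is not a multiple of a $\Bbbk$-point.

In the remaining cases, put $v_i=(1,\theta_i,\dots,\theta_i^m)^T$ and $z^*=v_1$, which is not a multiple of a $\Bbbk$-point. Let $\mathcal L_0$ be the space of forms vanishing at all $v_i$. It is defined over $\Bbbk$, because membership means that $\chi$ divides $A[(1,\lambda,\dots,\lambda^m)^T]$. By (i), $\dim\mathcal L_0z^*\le m$.

We also use that a form $y_0\ell(y')+q(y')$ is Lorentzian if $\ell\ne0$ and $q$ is positive definite on $\ker\ell$. Indeed, it splits into a hyperbolic plane and that restriction.

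*Case $(3,2)$.* Take $\mathcal L=\mathcal L_0$. In coordinates $y_0,y_1,y_2$ for the basis $v_1,v_2,v_3$, the forms
$$A_\pm[y]=\pm y_0(y_1+y_2)-y_1y_2$$
satisfy (iii).

*Case $(4,3)$.* Take $\mathcal L=\mathcal L_0$. Any four $v_i$ are independent. There are thus real coordinates in which $v_1,\dots,v_4$ lie on the axes $y_0,\dots,y_3$ and $v_5=(1,1,1,1)^T$. The forms
$$A_\pm[y]=\pm y_0(y_1+y_2-y_3)+y_3(y_1+y_2)-(2\pm1)y_1y_2$$
vanish at these five points and have opposite gradients at $v_1$. On $y_3=y_1+y_2$ they equal $y_1^2+y_2^2\mp y_1y_2$, so they are Lorentzian.

*Case $(3,4)$.* Now $v_1,\dots,v_5$ form a basis. In this basis, $\sum y_i^2-(\sum y_i)^2$ is a Lorentzian member of $\mathcal L_0$. By density, $\mathcal L_0$ contains a Lorentzian matrix $G$ over $\Bbbk$. Let $\Theta$ be the companion matrix of $\chi$ with $\Theta v_i=\theta_iv_i$, and set
$$\mathcal L=\operatorname{span}\{G,\ \Theta^TG+G\Theta,\ \Theta^TG\Theta\}\subseteq\mathcal L_0.$$
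This span is unchanged when $\Theta$ is replaced by $N=\Theta-\theta_1I$. Since $Nv_1=0$, the space $\mathcal Lv_1$ is spanned by $Gv_1$ and $N^TGv_1$, which gives (ii). For $s>0$, put
$$A_\pm=N^TGN\pm s(N^TG+GN)=(N\pm sI)^TG(N\pm sI)-s^2G.$$
Then $A_\pm v_1=\pm sN^TGv_1$. For small $s$, the matrix $A_\pm$ is congruent to $G-\Pi_\pm^TG\Pi_\pm$, where $\Pi_\pm=\pm s(N\pm sI)^{-1}$. As $s\downarrow0$, $\Pi_\pm$ tends to a projection onto the line through $v_1$. Because $G[v_1]=0$, the subtracted term tends to zero. Hence $A_\pm$ are Lorentzian for small $s$, which gives (iii).

*Passage to the limit.* In each case, Lemma 6.3 gives constraints over $\Bbbk$ with feasible set $\{u^*\}$, where $u^*\notin\Bbbk^m$. Add $\varepsilon>0$ to every $c_i$. The constraints become strictly compatible, with closed convex feasible sets $F_\varepsilon$ decreasing to $\{u^*\}$.

By compactness, any given sphere centered at $u^*$ misses $F_\varepsilon$ for small $\varepsilon$. By convexity, $F_\varepsilon$ then lies inside that sphere. One member of the finite list is defined and feasible along a sequence $\varepsilon_j\downarrow0$, so its values converge to $u^*$. Lemma 6.2 gives $u^*\in\Bbbk^m$, a contradiction. ∎

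We can now state the classification.

**Theorem 6.5** *(Classification of closed-form universal formulas):* Let $p,m\ge1$, and fix one of the classes $\mathcal R,\mathcal T,\mathcal E$. For $p$ SOCCs in $m$ inputs, with any fixed number of additional affine constraints, the following are equivalent:

(i) a real-analytic universal formula of that class exists;

(ii) a formula by cases of that class exists;

(iii) $(p,m)$ appears in the corresponding row of Table 1.

**Proof.** Proposition 5.2 shows that (iii) implies (i), which clearly implies (ii). A formula by cases yields one for fewer constraints, by inserting constraints $0\le1$. It also yields one for fewer inputs, by padding with zero coefficients. Every pair missing from a row of Table 1 is componentwise at least a pair that Proposition 6.4 excludes for that class or a larger one. Hence (ii) implies (iii). ∎

**Remark 6.6** *(What is not excluded):* The obstruction concerns one formula for arbitrarily small feasibility margins. It does not apply to iterative solvers, to formulas on a compact subset of $\Omega$, or to special functions outside $\mathcal E$. •

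## 7 Example

We illustrate the obstruction with two constraints and nine inputs. Let $\Lambda=\operatorname{diag}(1,\dots,5)$, and let $v\in\mathbb R^5$ have positive entries with $\|\Lambda^{-1}v\|>1$. The matrix $S=vv^T-\Lambda^2$ has one positive eigenvalue $\theta$ and four negative ones. For $y,z\in\mathbb R^5$ with $y_1=1$, take the other nine entries as inputs and impose
$$\left\|\begin{pmatrix}Sy\\\Lambda z\end{pmatrix}\right\|\le v^Tz+\varepsilon,\qquad\left\|\begin{pmatrix}z\\\Lambda y\end{pmatrix}\right\|\le v^Ty+\varepsilon.\tag{10}$$
At $\varepsilon=0$, squaring gives
$$\|Sy\|^2\le z^TSz\le\theta\|z\|^2\le\theta\,y^TSy\le\|Sy\|^2,$$
where the last step uses $S^2-\theta S\succeq0$. Equality holds throughout. The unique feasible input therefore has $y$ proportional to the eigenvector $(\theta I+\Lambda^2)^{-1}v$ and $z=\sqrt\theta\,y$. In particular, $z_1^2=\theta$.

The characteristic polynomial of $S$ is
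$$\prod_j(\lambda+j^2)-\sum_jv_j^2\prod_{l\ne j}(\lambda+l^2).$$
Its coefficients are an invertible affine function of $(v_1^2,\dots,v_5^2)$, so they fill an open set. Lemmas 6.1 and 6.2 apply as before. Thus (10) is strictly compatible for every $\varepsilon>0$, yet no finite list of expressions of class $\mathcal E$ in $(v,\varepsilon)$ always contains a feasible input.

## 8 Conclusions

We have determined for which numbers of constraints and inputs strictly compatible SOCCs admit a closed-form universal formula, in three classes of expressions. The two uncertainty models behave differently. Constraints from worst-case bounds always admit a real-analytic formula in radicals. A general pair of the form produced by GP models admits an elementary formula exactly up to eight inputs. Future work could seek short formulas within these ranges, study continuity at the equilibrium, and identify covariance structures that permit more inputs.
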